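# Exact GARCH Filtering under Stationary Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in a simulator with hidden, randomized volatility must estimate that volatility from returns. In practice, such estimates come from GARCH recursions. We ask which stationary simulators make these recursions exactly optimal. For one asset, suppose that the optimal variance forecast under a stationary Markov randomization is linear in past squared returns, with positive weight on the latest one. We prove that the forecast must be GARCH(1,1) and that it determines the simulator. This simulator is explicit, and its ambiguity about log-volatility is the same constant at every date and on every path. For several assets, we classify the nondegenerate linear recursions that are exact Wishart filters. Only single-term BEKK recursions occur. With two assets the intercept may have full rank, but with three or more its rank is at most one. Constant ambiguity is nevertheless attainable in every dimension through a recursion for the precision matrix.

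## 1 Introduction

A simulator that lets a policy learn the volatility once and for all produces an overconfident policy. Mueller et al. (2026) therefore replace the volatility parameter by a hidden stationary Markov chain, so that the filter is stationary. They approximate this filter regime through warm-up observations or summary features. In their linear Gaussian drift example, the amount of ambiguity is exactly constant, which they describe as special to that model.

Their approach starts from a simulator and lets the policy learn an estimator. We go in the opposite direction. The standard variance estimator is the GARCH recursion (Bollerslev, 1986)

$$
h_{t+1}=\omega+\gamma Y_t^2+\beta h_t, \tag{1}
$$

and one of their hedging benchmarks uses the special case $\omega=0$.

> **Implied ambiguity.** Which stationary randomizations make a linear recursion such as (1) the exact Bayesian forecast, and how much ambiguity do they contain?

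The classical exact filters of Shephard (1994) and Uhlig (1997) do not answer this question. They have no intercept, and their latent processes are not stationary. Our contributions are as follows.

1. For each recursion (1) with positive coefficients and $\beta+\gamma\le1$, we give a stationary randomization for which it is exact. Its ambiguity is constant and depends only on $\beta/\gamma$ (Section 3.1).
2. We prove that this randomization is unique and that no other linear lag structure is possible. No distributional form is assumed for the filter (Section 3.2).
3. We classify the nondegenerate linear Wishart filters for several assets. A full-rank intercept is possible with two assets and impossible with three (Section 4.1).
4. We construct stationary covariance simulators with constant ambiguity in every dimension (Section 4.2).

All proofs are in Appendix A.

## 2 Simulator randomization with constant ambiguity

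### 2.1 Setup

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. Write $\mathbb S_+$ and $\mathbb S_{++}$ for the positive semidefinite and positive definite cones. A *stationary randomization* is a stationary Markov chain $(\Sigma_t)_{t\in\mathbb Z}$ on $\mathbb S_{++}$, observed through

$$
Y_t=\Sigma_t^{1/2}W_t,\qquad \mathcal G_t=\sigma(Y_s:s\le t).
$$

Here $W$ is i.i.d. $N(0,I)$ and independent of $\Sigma$. For $d=1,2$, these are the BS-Vol and BS-Cov simulators of Mueller et al. (2026), with a general randomization process and with the Itô drift of the log-returns removed.

Put $\Theta_t=(2\Sigma_t)^{-1}$ and let $P$ be its transition kernel. The predictive law $\eta_t=\mathbb P(\Theta_t\in\cdot\mid\mathcal G_{t-1})$ and the filter $\pi_t=\mathbb P(\Theta_t\in\cdot\mid\mathcal G_t)$ satisfy

$$
\pi_t(d\theta)\propto(\det\theta)^{1/2}e^{-Y_t^\top\theta Y_t}\,\eta_t(d\theta),\qquad \eta_{t+1}=\pi_tP. \tag{2}
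$$

Given $\mathcal G_{t-1}$, the return $Y_t$ has a strictly positive density.

### 2.2 Conjugate randomizations

For $a>(d-1)/2$, let $\lambda_a$ be the measure on $\mathbb S_{++}$ with Laplace transform $(\det Z)^{-a}$. The Wishart law with shape $a$ is

$$
\mathcal W(a,Z)(d\theta)=(\det Z)^a e^{-\langle Z,\theta\rangle}\lambda_a(d\theta).
$$

Its mean is $aZ^{-1}$, and for $d=1$ it is the gamma law with rate $Z$. Throughout, we write

$$
p=a+\tfrac12,\qquad n=2a-d+1 .
$$

We call a stationary randomization *conjugate with shape $a$* if $\eta_t=\mathcal W(a,M_t)$ for some $\mathcal G_{t-1}$-measurable $M_t$. Then $\pi_t=\mathcal W(p,M_t+Y_tY_t^\top)$. Given the past, $Y_t$ has the law $t_a(M_t)$ with density

$$
\text{const}\cdot(\det M_t)^a\det(M_t+yy^\top)^{-p}.
$$

This is a Student law with $n$ degrees of freedom. For $n>2$, its covariance is $M_t/(n-2)$.

Under $\pi_t$, each portfolio variance $u^\top\Sigma_tu$, $u\ne0$, is a known number divided by a $\chi^2_{n+1}$ variable. With $\psi'$ the trigamma function,

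$$
\operatorname{Var}\Bigl(\log\sqrt{u^\top\Sigma_tu}\;\Big|\;\mathcal G_t\Bigr)=\tfrac14\,\psi'\Bigl(\frac{n+1}{2}\Bigr). \tag{3}
$$

For $d=1$, this is the ambiguity measure that Mueller et al. use for volatility.

> A conjugate randomization has **constant ambiguity**: the uncertainty about log-volatility is the same at every date, on every path, and for every portfolio.

To construct one, we need a transition kernel that removes exactly the half unit of shape that each observation adds.

**Proposition 1 (Realization).** Let $g:\mathbb S_{++}\to\mathbb S_{++}$ be measurable, and let $P$ be a Markov kernel with

$$
\mathcal W(p,Z)P=\mathcal W(a,g(Z))\quad\text{for all }Z\in\mathbb S_{++}. \tag{4}
$$

Suppose that the chain

$$
M_{t+1}=g(M_t+Y_tY_t^\top),\qquad Y_t\sim t_a(M_t)\ \text{given the past}, \tag{5}
$$

has a two-sided stationary version in which $M_t$ is $\mathcal G_{t-1}$-measurable. Then this version arises from a conjugate stationary randomization with kernel $P$.

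## 3 One asset

### 3.1 The simulator behind a GARCH forecast

**Proposition 2 (Existence).** Let $\omega,\beta,\gamma>0$ and $n=2+\beta/\gamma$. Suppose that

$$
\mathbb E\log(\beta+\gamma\varepsilon^2)<0, \tag{6}
$$

where $\varepsilon$ is a unit-variance Student variable with $n$ degrees of freedom. This holds whenever $\beta+\gamma\le1$. Let $\xi_t\sim N(0,1)$ and $\chi_t\sim\chi_n^2$ be mutually independent and independent of $W$. Then

$$
\Sigma_{t+1}=\beta\Sigma_t+\frac{\bigl(\sqrt{\beta\Sigma_t}\,\xi_t+\sqrt{(n-2)\omega}\,\bigr)^2}{\chi_t} \tag{7}
$$

has a stationary version that is conjugate with shape $n/2$. Its forecast $h_{t+1}=\mathbb E[Y_{t+1}^2\mid\mathcal G_t]$ satisfies (1), and $M_t=(n-2)h_t$.

The variance in (7) never reacts to the observed returns. Yet these returns are exactly a Student GARCH(1,1) process.

### 3.2 The forecast determines the simulator

Consider a general linear forecast

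$$
\mathbb E[Y_{t+1}^2\mid\mathcal G_t]=h_{t+1}=\phi_0+\sum_{j\ge1}\phi_jY_{t+1-j}^2<\infty\quad\text{a.s.},\qquad \phi_j\ge0. \tag{8}
$$

This form includes higher-order, component and long-memory GARCH forecasts.

**Proposition 3 (Uniqueness).** Suppose that a stationary randomization with $d=1$ satisfies (8) with $\phi_1>0$. Then $\phi_j=\gamma\beta^{j-1}$ for $j\ge1$, where $\gamma>0$ and $0<\beta<1$. Moreover, $\omega=(1-\beta)\phi_0$ is positive, condition (6) holds, and $\Sigma$ has the law of the chain in Proposition 2.

Only a conditional second moment is prescribed here. The Student tails, the inverse-gamma beliefs and the constancy of ambiguity are all consequences.

> A linear variance forecast is exact for **at most one** stationary randomization. The implied ambiguity about log-volatility is $\frac14\psi'\bigl(\frac32+\frac{\beta}{2\gamma}\bigr)$.

**Example (EWMA benchmark).** The BS-EWMA benchmark of Mueller et al. has $\beta=0.94$, $\gamma=0.06$ and $\omega=0$. It is exact for no stationary randomization. After adding any positive intercept, it is exact for precisely one. That simulator has $n\approx17.7$, and the posterior standard deviation of log-volatility always equals about $0.168$.

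**Non-Markov volatility.** If the returns are assumed to be conditionally Student, the Markov assumption can be dropped.

**Proposition 4 (Student ARCH processes with exogenous volatility).** Let $\Sigma$ be any stationary positive process independent of $W$. Suppose that (8) holds with some $\phi_j>0$, $j\ge1$. Suppose also that, given the past, $Y_t/\sqrt{h_t}$ is unit-variance Student with $n>2$ degrees of freedom. Then there are $k\ge1$ and $\beta>0$ such that

$$
\sum_{j\ge1}\phi_jx^j=\frac1{n-2}\,\frac{\beta x^k}{1-\beta x^k}
$$

as formal power series.

The case $k>1$ is obtained by interlacing $k$ independent copies of (7). In particular, a stationary Student GARCH(1,1) process is a conditionally Gaussian model with exogenous volatility if and only if $n=2+\beta/\gamma$.

## 4 Several assets

### 4.1 Linear recursions

The multivariate analogue of (1) is

$$
M_{t+1}=\Omega+\mathcal A(Y_tY_t^\top)+\mathcal B(M_t),\qquad\Omega\in\mathbb S_+. \tag{9}
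$$

We assume that $\mathcal A$ and $\mathcal B$ are invertible linear maps of $\mathbb S$ that send $\mathbb S_+$ into itself. This covers the nondegenerate BEKK recursions of Engle and Kroner (1995), with any number of terms. It also covers linear shrinkage towards the identity.

**Proposition 5 (Classification).** Let $d\ge2$ and $a>(d-1)/2$. A conjugate stationary randomization with shape $a$ that satisfies (9) exists if and only if the following three conditions hold.

- (i) $\mathcal A(Z)=\mathcal B(Z)=AZA^\top$ for an invertible matrix $A$.
- (ii) $d=2$ or $\operatorname{rank}\Omega\le1$.
- (iii) The chain (5) with $g(Z)=\Omega+AZA^\top$ has an invariant probability law on $\mathbb S_{++}$.

Condition (iii) holds if $n>2$, the spectral radius of $A$ is below $\sqrt{(n-2)/(n-1)}$, and $\sum_{j=0}^{d-1}A^j\Omega(A^j)^\top$ is positive definite.

Consider the scalar BEKK forecast $H_{t+1}=\Omega_0+\gamma Y_tY_t^\top+\beta H_t$, with $\Omega_0\in\mathbb S_{++}$, $\beta,\gamma>0$ and $\beta+\gamma<1$. For two assets it is exact, again with $n=2+\beta/\gamma$.

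> With **three or more** assets, no recursion (9) with a positive definite intercept is the filter of a conjugate stationary randomization.

The obstruction comes from the fact that each period supplies a single return vector. To add an intercept of rank two or more, the latent increment would need a $3\times3$ principal minor with negative expectation.

### 4.2 Constant ambiguity in every dimension

The obstruction disappears if the intercept is added to the precision.

**Proposition 6 (Precision recursion).** Let $d\ge1$, $a>(d-1)/2$, $C\in\mathbb S_{++}$ and $0<\kappa<p/a$. There is a conjugate stationary randomization with shape $a$ and

$$
M_{t+1}^{-1}=C+\kappa\,(M_t+Y_tY_t^\top)^{-1}.
$$

The price of this construction is that the forecast saturates, since $M_t\preceq C^{-1}$.

## 5 A recipe for constant ambiguity

For one asset, the results give the following procedure.

> 1. Fit positive coefficients $(\omega,\gamma,\beta)$ satisfying (6), with $n=2+\beta/\gamma$.
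> 2. Compute $h_1$ from the return history, or draw it from its stationary law.
> 3. Draw $\Sigma_1=(n-2)h_1/\chi_n^2$ and simulate (7).
> 4. Give the policy $h_1$ and the subsequent returns.

The policy then has exactly the belief that an infinite warm-up would produce. Its forgetting rate is also explicit. On any common continuation, the forecasts from two different histories differ by $\beta^{t-1}(h_1-h_1')$.

The same returns can be generated by a Student GARCH simulator with no hidden state. For objectives that depend only on returns and controls, the two simulators therefore have the same optimal policies.

## 6 Related work

**Exact volatility filters.** Smith and Miller (1986), Shephard (1994) and Uhlig (1997) obtain conjugate filters from multiplicative beta shocks. These correspond to $\Omega=0$ and scalar $A$. Windle and Carvalho (2014) extend Uhlig's model and identify its degenerate evolution and lack of mean reversion as drawbacks. Propositions 5 and 6 determine when a linear intercept repairs this and give an alternative when it does not.

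The search for transition laws that preserve a family of posteriors goes back to Bather (1965); see also Ferrante and Vidoni (1998). The scalar kernel in Proposition 2 belongs to this tradition and may be implicit there. Our main claims are the converses in Propositions 3 and 4 and the multivariate results.

**GARCH as a filter.** Nelson and Foster (1994) study the optimality of ARCH filters in a diffusion limit. Meddahi and Renault (2004) place GARCH and stochastic volatility in a common class defined by conditional moments. Hansen and Tong (2026) decompose GARCH into a conjugate update and an affine prediction step, and note that the result is not a posterior mean without further assumptions. Propositions 2 and 3 identify the unique stationary randomization for which it is one.

**Methods.** Proposition 3 is a dynamic counterpart of the theorem of Diaconis and Ylvisaker (1979) that linear posterior means characterize conjugate priors. The rank condition parallels the existence theory for noncentral Wishart laws (Mayerhofer, 2013; Letac and Massam, 2018). We use the existence part of that theory. The necessity in Proposition 5 needs a separate argument because it concerns mixtures of such laws. The rank-one preserver step is classical (Lim, 1979). Proposition 6 composes Uhlig's kernel with the Wishart autoregression of Gouriéroux et al. (2009), and uses Riccati contraction as in Bougerol (1993).

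## 7 Conclusion

Constant ambiguity occurs well beyond the linear Gaussian model, and for one asset a linear variance forecast forces it. The corresponding linear Wishart filters admit a full-rank intercept for at most two assets.

For several assets we assumed conjugacy, whereas for one asset we derived it. It remains open whether a non-Wishart filter can produce an exact BEKK forecast with a positive definite intercept when $d\ge3$.

## A Proofs

We use three published results.

- **(N)** For $\omega>0$ and i.i.d. nondegenerate $\varepsilon_t^2$, the recursion $h_{t+1}=\omega+(\beta+\gamma\varepsilon_t^2)h_t$ has a positive, strictly stationary, nonanticipative solution if and only if $\mathbb E\log(\beta+\gamma\varepsilon_t^2)<0$. The solution is then unique (Nelson, 1990).
- **(LM)** For $q\ge(d-1)/2$ and $G\in\mathbb S_+$, the function $(\det Z)^{-q}\exp\langle G,Z^{-1}\rangle$ is the Laplace transform of a positive measure on $\mathbb S_+$. Equivalently, the noncentral Wishart law with shape $q$ exists for every noncentrality. It has a density if $q>(d-1)/2$ (Letac and Massam, 2018, Section 1 and Propositions 1 and 6).
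- **(L)** The Laplace transform of a positive measure on $\mathbb R$ cannot be continued analytically across a finite endpoint of its interval of convergence (Landau's theorem; Widder, 1941, Chapter II).

### A.1 Construction of the simulators

**Proof of Proposition 1.** Let $\mu$ be the marginal law of $M_t$ in the given stationary version. Draw $M_1\sim\mu$ and $\Theta_1\mid M_1\sim\mathcal W(a,M_1)$. Run $\Theta$ with kernel $P$, independently of $W$, and update $M_{t+1}=g(M_t+Y_tY_t^\top)$. By Bayes' rule, (4) and induction,

$$
\mathbb P(\Theta_t\in\cdot\mid M_1,Y_{1:t-1})=\mathcal W(a,M_t).
$$

Hence $(M,Y)$ follows (5), and $\mu(dM)\mathcal W(a,M)(d\theta)$ is invariant for the Markov chain $(M_t,\Theta_t)$.

Extend the stationary process $(M,\Theta,W)$ to $\mathbb Z$. Then $\Theta$ is a stationary Markov chain independent of $W$. For every $s<t$, the law of $\Theta_t$ given $(M_s,Y_{s:t-1})$ is $\mathcal W(a,M_t)$. Since $M_s$ is $\mathcal G_{s-1}$-measurable, these sigma-fields increase to $\mathcal G_{t-1}$ as $s\to-\infty$. Martingale convergence gives $\eta_t=\mathcal W(a,M_t)$. ∎

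**Lemma 1 (Adding an intercept).** Let $\Omega\in\mathbb S_+$. If $\operatorname{rank}\Omega\le1$ or $d=2$, there is a kernel $P_\Omega$ with $\mathcal W(p,Z)P_\Omega=\mathcal W(a,Z+\Omega)$ for all $Z$. For $\Omega=ww^\top$, it acts on the covariance by

$$
\Sigma\mapsto\Sigma+\zeta\zeta^\top/\chi,\qquad \zeta\sim N(w,\Sigma),\quad\chi\sim\chi^2_n\ \text{independent}.
$$

*Proof.* Let $\Omega=ww^\top$. In dimension $d+1$, take $K/2\sim\mathcal W(p,\tilde Z)$ with

$$
\tilde Z=\begin{pmatrix}Z+ww^\top&w\\ w^\top&1\end{pmatrix}.
$$

The block decomposition of the Wishart law (Muirhead, 1982, Theorem 3.2.10) gives four facts.

- $K_{11}/2\sim\mathcal W(p,Z)$.
- Given $\Sigma=K_{11}^{-1}$, the vector $\zeta=-K_{11}^{-1}K_{12}$ is $N(w,\Sigma)$.
- The Schur complement $\chi=K_{22}-K_{21}K_{11}^{-1}K_{12}$ is $\chi^2_n$ and independent of $(\Sigma,\zeta)$.
- The other Schur complement $K'=K_{11}-K_{12}K_{22}^{-1}K_{21}$ satisfies $K'/2\sim\mathcal W(a,Z+ww^\top)$.

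Block inversion gives $(K')^{-1}=\Sigma+\zeta\zeta^\top/\chi$, which proves the rank-one claim.

Now let $d=2$ and put $F(Z)=(\det Z)^{-p}\det(Z+\Omega)^a$. Let $G=\Omega^{1/2}G_0\Omega^{1/2}$ with $G_0\sim\mathcal W(p,I)$. Since

$$
\mathbb E\,e^{\langle G,(Z+\Omega)^{-1}\rangle}=\det\bigl(I-\Omega(Z+\Omega)^{-1}\bigr)^{-p}=\frac{\det(Z+\Omega)^p}{(\det Z)^p},
$$

we have

$$
F(Z)=\mathbb E\Bigl[\det(Z+\Omega)^{-1/2}\,e^{\langle G,(Z+\Omega)^{-1}\rangle}\Bigr].
$$

Because $1/2=(d-1)/2$, (LM) shows that the integrand is the Laplace transform of a positive measure. That measure depends measurably on $G$, by the continuity theorem. Thus $F$ is the Laplace transform of a positive measure $m$ on $\mathbb S_+$.

Let $J$ be the image of $e^{-\langle\Omega,\theta'\rangle}\lambda_a(d\theta')\,m(dT)$ under $(\theta',T)\mapsto(\theta'+T,\theta')$. Its first marginal has Laplace transform $\det(Z+\Omega)^{-a}F(Z)=(\det Z)^{-p}$, so it equals $\lambda_p$. Disintegrate $J=\lambda_p(d\theta)P_\Omega(\theta,d\theta')$. Then

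$$
\mathcal W(p,Z)P_\Omega=(\det Z)^pF(Z)\,e^{-\langle Z+\Omega,\theta'\rangle}\lambda_a(d\theta')=\mathcal W(a,Z+\Omega).\qquad∎
$$

**Lemma 2 (Recovering $M$ from returns).** Let $g(Z)=\Omega+AZA^\top$. In every two-sided stationary version of (5), $M_t$ is $\mathcal G_{t-1}$-measurable.

*Proof.* Iterating gives $M_t\succeq\sum_{j\ge1}(A^jY_{t-j})(A^jY_{t-j})^\top$. Thus $A^jY_{t-j}\to0$ almost surely, and by stationarity $A^jY_0\to0$ in probability. Since $Y_0$ has a density, $A^j\to0$. The remainder $A^jM_{t-j}(A^j)^\top$ in the iteration therefore tends to zero in probability. All other terms are $\mathcal G_{t-1}$-measurable. ∎

**Proof of Proposition 2 and of sufficiency in Proposition 5.** The map $\Sigma\mapsto A\Sigma A^\top$ sends $\mathcal W(p,Z)$ to $\mathcal W(p,AZA^\top)$. Following it by $P_\Omega$ gives (4) with $g(Z)=\Omega+AZA^\top$. If (5) has an invariant law, Lemma 2 and Proposition 1 produce the randomization.

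For Proposition 2, take $a=n/2$, $A=\sqrt\beta$ and $\Omega=(n-2)\omega$. The kernel is (7). Since $(n-2)\gamma=\beta$, recursion (5) becomes (1) for $h_t=M_t/(n-2)$. An invariant law exists by (N). Jensen's inequality gives (6) when $\beta+\gamma\le1$.

For the last assertion of Proposition 5, note that

$$
\mathbb E[M_{t+1}\mid M_t]=\Omega+\tfrac{n-1}{n-2}AM_tA^\top .
$$

From a deterministic start, the means are therefore bounded. After $d$ steps, $M_t\succeq\sum_{j<d}A^j\Omega(A^j)^\top\succ0$. The chain is thus tight in $\mathbb S_{++}$. It is also Feller, so the Krylov–Bogolyubov argument gives an invariant law. ∎

### A.2 Uniqueness for one asset

**Proof of Proposition 3.** Put $\gamma=\phi_1$ and $\beta=\phi_2/\gamma$. By (8),

$$
h_{t+1}=\gamma(c_t+Y_t^2),\qquad c_{t+1}=b_t+\beta Y_t^2,
$$

where $c_t$ and $b_t$ are finite and $\mathcal G_{t-1}$-measurable. Define the deterministic function $R(\theta)=\int(2\theta')^{-1}P(\theta,d\theta')\in(0,\infty]$.

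*Step 1: the predictive laws lie in one exponential family.* Fix a past outside a null set. Since $Y_t$ has a positive conditional density, (2) gives

$$
\int R(\theta)\,\theta^{1/2}e^{-s\theta}\eta_t(d\theta)=\gamma(c_t+s)\int\theta^{1/2}e^{-s\theta}\eta_t(d\theta)
$$

for almost every $s>0$. By monotonicity the left side is finite for all $s>0$, and by continuity the identity holds for all $s>0$.

Let $N(d\theta)=e^{c_t\theta}\theta^{1/2}\eta_t(d\theta)$. For $r>c_t$, the identity reads

$$
\int e^{-r\theta}N(d\theta)=\frac1{\gamma r}\int e^{-r\theta}R\,dN=\int_0^\infty e^{-r\theta}\Bigl(\frac1\gamma\int_{(0,\theta]}R\,dN\Bigr)d\theta .
$$

By uniqueness of Laplace transforms, $N$ has a density $f_t$ satisfying

$$
f_t(\theta)=\frac1\gamma\int_0^\theta R(x)f_t(x)\,dx .
$$

This density is locally absolutely continuous and nondecreasing, vanishes at zero, and is not identically zero. Let $x_t$ be its largest zero. On $(x_t,\infty)$ we have $(\log f_t)'=R/\gamma$ almost everywhere, and $\log f_t\to-\infty$ at $x_t$.

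Thus $R$ is locally integrable on $(x_t,\infty)$ but not integrable on $(x_t,x_t+1)$. At most one point has both properties, so $x_t$ is deterministic. It follows that $f_t$ is a multiple of one deterministic function $f$, and

$$
\eta_t(d\theta)\propto\theta^{-1/2}f(\theta)\,e^{-c_t\theta}\,d\theta .
$$

*Step 2: this family is gamma.* We have $h_t=\int(2\theta)^{-1}\eta_t(d\theta)=\ell(c_t)$, where

$$
\ell(c)=\frac{L(c)}{2\int\theta^{-1/2}f(\theta)e^{-c\theta}d\theta},\qquad L(c)=\int\theta^{-3/2}f(\theta)e^{-c\theta}d\theta .
$$

Apply this at time $t+1$. For a fixed typical past, $\ell(b_t+\beta s)=\gamma(c_t+s)$ for almost every $s>0$. This forces $\beta>0$. It also shows that, for some constant $c_0$, on a half-line,

$$
-\frac{L(c)}{2L'(c)}=\ell(c)=\frac\gamma\beta(c-c_0).
$$

Hence $L(c)\propto(c-c_0)^{-\beta/(2\gamma)}$ there. Inverting the transform gives $\theta^{-1/2}f(\theta)\propto\theta^{\beta/(2\gamma)}e^{c_0\theta}$.

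Since $f$ is deterministic, almost surely $\eta_t=\mathcal W(n/2,c_t-c_0)$ with $n=2+\beta/\gamma$. In particular, $h_t=\gamma(c_t-c_0)/\beta$. So (1) holds with $\omega=\gamma c_0$. Moreover, $\varepsilon_t=Y_t/\sqrt{h_t}$ is unit-variance Student with $n$ degrees of freedom and independent of $\mathcal G_{t-1}$.

*Step 3: the coefficients and the law.* Substituting (8) into (1) gives

$$
(1-\beta)\phi_0-\omega+\sum_{j\ge2}(\phi_j-\beta\phi_{j-1})Y_{t+1-j}^2=0\quad\text{a.s.}
$$

If some coefficient in the sum were nonzero, the first such coefficient would make a squared return a function of earlier returns. This is impossible, so $\phi_j=\gamma\beta^{j-1}$ and $\omega=(1-\beta)\phi_0$. Convergence of (8) and stationarity imply $\beta<1$, so $\omega\ge0$.

If $\omega=0$, then $\log h_t$ is a random walk with nondegenerate increments, which cannot be stationary. Thus $\omega>0$. By (N), condition (6) holds and the law of $Y$ is uniquely determined.

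Finally, $\log Y_t^2=\log\Sigma_t+\log W_t^2$. The characteristic function of $\log W_t^2$ is $2^{iu}\Gamma(\frac12+iu)/\Gamma(\frac12)$, which never vanishes. The law of $Y$ therefore determines all finite-dimensional laws of $\Sigma$. ∎

**Proof of Proposition 4.** Fix a typical past $\mathcal G_0$ and a horizon $N$. Put $a=n/2$, $s_t=y_t^2$, $M_t=(n-2)h_t$ and $z_t=M_t+s_t$ for $1\le t\le N$. Because $\Sigma$ is independent of $W$, the conditional density of $Y_{1:N}$ is the Laplace transform $\mathcal L(s)$ of a nonzero positive measure. By assumption,

$$
\mathcal L(s)=\text{const}\cdot\prod_{t=1}^NM_t^a\,z_t^{-p},\qquad s\in(0,\infty)^N. \tag{10}
$$

The map $s\mapsto z$ is an affine bijection. Let $\Phi(x)=(n-2)\sum_{j\ge1}\phi_jx^j$, and define $r_j$ by the formal identity $\sum_jr_jx^j=\Phi/(1+\Phi)$. Then, for constants $m_t$,

$$
M_t=m_t+\sum_{1\le j<t}r_jz_{t-j}.
$$

The right side of (10) is analytic on the open convex set $D=\{z_t>0,\ M_t>0\text{ for all }t\}$, which contains $\{s>0\}$. Applying (L) along line segments shows that $\mathcal L$ converges and satisfies (10) throughout $D$.

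Suppose that $D\ne\{z>0\}$. Then $D$ has a boundary point with all $z_t>0$ and some $M_t=0$. The right side of (10) tends to zero there, whereas Fatou's lemma gives $\liminf\mathcal L>0$. Hence $D=\{z>0\}$, which implies $r_j\ge0$ for $j<N$.

Now let $z_1\to\infty$ with the other $z_t$ fixed, and put $J=\#\{j<N:r_j>0\}$. Then

$$
\log\mathcal L=(aJ-p)\log z_1+O(1).
$$

This function of $z_1$ is convex and $o(z_1)$, so it is nonincreasing. Therefore $J\le p/a<2$. Since $N$ is arbitrary and $\Phi\ne0$, we get $\Phi/(1+\Phi)=\beta x^k$ for some $\beta>0$ and $k\ge1$. ∎

### A.3 Necessity in Proposition 5

Condition (iii) follows from stationarity once (i) is known. We prove (i) and (ii). Note that $\mathcal A$ and $\mathcal B$ map $\mathbb S_{++}$ into itself, since they are open maps.

*Step 1: $M_t$ has a density.* Let $N=\dim\mathbb S$. Iterating (9) writes $M_{t+N}$ as a function of $M_t$ plus

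$$
\sum_{j=0}^{N-1}\mathcal C_j(Y_{t+j}Y_{t+j}^\top),\qquad\mathcal C_j=\mathcal B^{N-1-j}\mathcal A .
$$

Each $\mathcal C_j$ is invertible, and the matrices $yy^\top$ span $\mathbb S$. We can therefore choose $y_0,\dots,y_{N-1}$ successively so that the matrices $\mathcal C_j(y_jy_j^\top)$ form a basis.

At this point, the polynomial map $(y_j)\mapsto\sum_j\mathcal C_j(y_jy_j^\top)$ has surjective derivative. Its derivative is thus surjective almost everywhere. Since the returns have a joint conditional density, $M_{t+N}$ has a density. By stationarity, so does $(M_t,Y_t)$.

*Step 2: $\mathcal A=\mathcal B$.* By (2) and Step 1,

$$
\mathcal W(p,M+yy^\top)P=\mathcal W\bigl(a,\Omega+\mathcal A(yy^\top)+\mathcal B(M)\bigr)
$$

on a set of $(M,y)$ of positive Lebesgue measure. Integrated against a bounded function, both sides are real analytic on $\mathbb S_{++}\times\mathbb R^d$. The identity therefore holds everywhere.

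Comparing $(M,y)$ with $(M+yy^\top,0)$ gives $\mathcal A(yy^\top)=\mathcal B(yy^\top)$. Thus $\mathcal A=\mathcal B$, and (4) holds with $g(Z)=\Omega+\mathcal B(Z)$.

*Step 3: two positivity constraints.* Integrate $f_\epsilon(\theta)=\epsilon^{-da}e^{-\operatorname{tr}\theta/\epsilon}$ against (4). This gives

$$
\int e^{-\langle Z,\theta\rangle}\,Pf_\epsilon(\theta)\,\lambda_p(d\theta)=(\det Z)^{-p}\,(\det g(Z))^a\det(I+\epsilon g(Z))^{-a}.
$$

As $\epsilon\to0$, the right side converges with all derivatives to

$$
F(Z)=(\det Z)^{-p}(\det g(Z))^a .
$$

So $F$ inherits two properties of Laplace transforms of positive measures on $\mathbb S_+$:

- (a) $\log F$ is convex.
- (b) $\Delta(-\partial)F\ge0$ for every polynomial $\Delta$ that is nonnegative on $\mathbb S_+$.

Here $\Delta(-\partial)$ is the differential operator satisfying $\Delta(-\partial)e^{-\langle Z,T\rangle}=\Delta(T)e^{-\langle Z,T\rangle}$.

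*Step 4: $\mathcal B$ is a congruence.* Fix $v\ne0$ and let $r=\operatorname{rank}\mathcal B(vv^\top)$. As $x\to\infty$,

$$
\log F(I+xvv^\top)=(ar-p)\log x+O(1).
$$

By (a), this function is convex, and it is $o(x)$, so it is nonincreasing. Thus $r\le p/a<2$, where we use $a>1/2$.

The entries $q_{ij}(v)$ of $\mathcal B(vv^\top)$ are therefore quadratic forms with $q_{11}q_{ij}=q_{1i}q_{1j}$. The forms $q_{ij}$, $i\le j$, are linearly independent because $\mathcal B$ is invertible.

If $q_{11}$ were irreducible, then $q_{12}^2=q_{11}q_{22}$ would make $q_{12}$ a multiple of $q_{11}$, a contradiction. Being reducible and nonnegative, $q_{11}$ equals $l_1^2$ for a linear form $l_1$. Then $l_1$ divides each $q_{1j}$, so $q_{1j}=l_1l_j$ and $q_{ij}=l_il_j$.

Hence $\mathcal B(vv^\top)=(Av)(Av)^\top$ for a matrix $A$, which is invertible because $\mathcal B$ is. This proves (i).

*Step 5: the rank condition.* Suppose that $d\ge3$ and $\operatorname{rank}\Omega\ge2$. Property (b) is invariant under congruence. We may therefore assume that

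$$
F(Z)=(\det Z)^{-p}\det(Z+D)^a,\qquad D=\operatorname{diag}(1,\dots,1,0,\dots,0),
$$

with at least two ones. Let $\Delta(T)$ be the leading $3\times3$ principal minor. We evaluate $\Delta(-\partial)F$ at $Z=xI$. Put

$$
u=\frac1{2x},\qquad\delta_i=\frac{D_{ii}}{x+D_{ii}},\qquad E=1+u\sum_{i=1}^3\epsilon_i,\qquad\Lambda=u\sum_{i=1}^3\delta_i\epsilon_i,
$$

where the $\epsilon_i$ are formal variables.

For real $k,l$, let $F_{k,l}(Z)=(\det Z)^{-k/2}\det(Z+D)^{-l/2}$. We claim that

$$
\frac{\Delta(-\partial)F_{k,l}}{F_{k,l}}(xI)=[\epsilon_1\epsilon_2\epsilon_3]\;E^k(E-\Lambda)^l, \tag{11}
$$

where the bracket extracts a coefficient.

Both sides are polynomials in $(k,l)$, so it suffices to consider nonnegative integers. The left side is then $\mathbb E\,\Delta(\sum_j\zeta_j\zeta_j^\top)$ for $k+l$ independent centered Gaussian vectors. Of these, $k$ have covariance $(2xI)^{-1}$ and $l$ have covariance $(2xI+2D)^{-1}$.

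Both covariances are diagonal. By the Cauchy–Binet formula, the expectation is a sum over all assignments of the coordinates $1,2,3$ to distinct vectors. Each assignment contributes the product of the corresponding variances. These variances are $u$ for the first group and $u(1-\delta_i)$ for the second, which proves (11).

Now take $k=2a+1$ and $l=-2a$. Up to degree three,

$$
E^{2a+1}(E-\Lambda)^{-2a}=E+2a\Lambda+a(2a+1)\frac{\Lambda^2}{E}+\frac{2a(2a+1)(2a+2)}6\,\frac{\Lambda^3}{E^2}.
$$

Therefore

$$
\frac{\Delta(-\partial)F}{F}(xI)=2a(2a+1)u^3\Bigl[(2a+2)\delta_1\delta_2\delta_3-\delta_1\delta_2-\delta_1\delta_3-\delta_2\delta_3\Bigr].
$$

Here $\delta_1=\delta_2=1/(x+1)$ and $0\le\delta_3\le1/(x+1)$. The bracket is negative for $x>2a+1$. This contradicts (b) and proves (ii). ∎

### A.4 The precision recursion

**Proof of Proposition 6.** We verify the hypotheses of Proposition 1 for $g(Z)=(C+\kappa Z^{-1})^{-1}$.

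*Kernel.* By (LM), there is a noncentral Wishart kernel $Q$ on $\mathbb S_{++}$ with

$$
\int e^{-\langle V,\theta'\rangle}Q(\theta,d\theta')=\det(I+CV)^{-a}\exp\bigl(-\kappa\langle\theta,V(I+CV)^{-1}\rangle\bigr).
$$

Integrating over $\theta\sim\mathcal W(a,Z)$ gives $\det(I+(C+\kappa Z^{-1})V)^{-a}$. Thus $\mathcal W(a,Z)Q=\mathcal W(a,g(Z))$. With $P_0$ from Lemma 1, the kernel $P=P_0Q$ satisfies (4).

*Invariant law.* Let $Y\sim t_a(M)$. Averaging the posterior mean of $\Theta$ recovers its prior mean, so $p\,\mathbb E[(M+YY^\top)^{-1}]=aM^{-1}$. Hence $K_t=M_t^{-1}$ satisfies

$$
K_{t+1}\succeq C,\qquad\mathbb E[K_{t+1}\mid K_t]=C+\frac{\kappa a}{p}K_t .
$$

Since $\kappa a/p<1$, the chain is tight in $\mathbb S_{++}$. It is Feller and therefore has an invariant law.

*Measurability.* Take a two-sided stationary version $(M,Y)$. The maps $M\mapsto g(M+yy^\top)$ are continuous, order preserving and bounded above by $C^{-1}$. Start the recursion from $C^{-1}$ at time $s$, drive it with the same returns, and let $s\to-\infty$.

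The iterates decrease to a $\mathcal G_{t-1}$-measurable solution $\bar M_t\succeq M_t$, and $(M,\bar M)$ is stationary. Let $r_t\ge1$ be the least number with $\bar M_t\preceq r_tM_t$. Then

$$
M_{t+1}^{-1}\preceq C+r_t\kappa(\bar M_t+Y_tY_t^\top)^{-1}=r_t\bar M_{t+1}^{-1}-(r_t-1)C .
$$

So $r_{t+1}\le r_t$, with strict inequality when $r_t>1$. Since $r_t$ and $r_{t+1}$ have the same law, $r_t=1$ almost surely. Thus $M_t=\bar M_t$ is $\mathcal G_{t-1}$-measurable, and Proposition 1 applies. ∎
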